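# THE EXACT SAMPLE COMPLEXITY OF DISTRIBUTIONAL POLICY EVALUATION AND THE OPTIMALITY OF THE SPEEDY CATEGORICAL UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böck and Heitzinger showed that Speedy Categorical Policy Evaluation (SCPE) reaches Cramér error $\epsilon$ with probability $1-\delta$ after $O(R\beta^3\epsilon^{-2}\log(nN/\delta))$ sweeps. Here $n$ is the number of state-action pairs, $N$ the number of atoms, $R$ the reward bound and $\beta=1/(1-\gamma)$ the horizon. Other algorithms were later shown to attain the order $\beta^2/\epsilon^2$ up to logarithmic factors. This work removes the superfluous logarithms and characterises the leading constant. Unmodified SCPE needs at most $(1+\gamma+o(1))R\beta^2\epsilon^{-2}\log(5n/\delta)$ sweeps on any grid, which is optimal up to an absolute constant. With mini-batches, its worst-case sample complexity is within a factor $1+o(1)$ of the best possible, which is $(\kappa_n+o(1))R\beta^2\epsilon^{-2}\log(n/\delta)$. The constant $\kappa_n$ is given by a variational formula. It lies in $[27/64,1]$ for every grid, and in $[16/27,1]$ when the target is the true return distribution. The upper value $1$ is the best that holds for all discount factors.

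**Key words.** Reinforcement learning, distributional reinforcement learning, policy evaluation, PAC bounds, minimax sample complexity.

**AMS subject classifications.** 68Q25, 68Q32, 68T05, 62C20.

## 1. Introduction.

Distributional reinforcement learning estimates the law of the return. The categorical approach of Bellemare et al. [2] represents this law on a fixed grid, and its convergence was established by Rowland et al. [12]. Böck and Heitzinger [3] combined it with Speedy Q-learning [5] and proved a probably-approximately-correct (PAC) bound in the Cramér distance for the resulting algorithm, SCPE. Their bound is cubic in the horizon. Quadratic bounds, optimal up to logarithmic factors, have since been obtained for a model-based method [13] and for categorical temporal-difference (TD) learning [7].

In this work, the theorem of [3] is strengthened in two stages. First, for the same algorithm and under the same assumptions, a factor of the horizon and all dependence on the grid are removed. The new bound has small explicit constants and is optimal up to an absolute factor. Second, a batched form of SCPE is shown to attain the minimax sample complexity including its leading constant. To our knowledge, neither degree of precision was previously available for any algorithm in the Cramér distance.

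Section 2 contains the notation and the earlier bounds, and Section 3 the algorithm and the results. The upper bounds are proved in Section 4 and their optimality in Section 5.

## 2. Background.

### 2.1. Distributional Policy Evaluation.

Consider a finite Markov decision process with discount factor $\gamma\in(0,1)$, rewards in $[-R,R]$ and a fixed policy $\pi$. Let $\mathcal S$ be the set of state-action pairs, and put
$$n:=|\mathcal S|,\qquad \beta:=\frac1{1-\gamma},\qquad V:=\beta R .$$
For $s\in\mathcal S$, let $P_s$ be the joint law of the reward and the next pair. We call $P=(P_s)_{s\in\mathcal S}$ a *model*. Every family of laws on $[-R,R]\times\mathcal S$ is the model of a process with a single action. A *sweep* $\omega=(r_s,s'_s)_{s\in\mathcal S}$ consists of one independent draw from each $P_s$. The data are $T$ independent sweeps, that is, $nT$ transitions.

The law of the discounted return from $s$ is denoted by $\eta_\pi^s$. Errors are measured in the Cramér distance
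$$\bar\ell_2(\eta,\nu):=\max_s\ell_2(\eta^s,\nu^s),\qquad \ell_2(\eta^s,\nu^s)^2:=\int_{\mathbb R}\big(F_{\eta^s}(z)-F_{\nu^s}(z)\big)^2\,dz,$$
where $F_\mu$ is the cumulative distribution function (CDF) of $\mu$.

### 2.2. Categorical Distributions.

Fix atoms $-V=z_1<\dots<z_N=V$, not necessarily equally spaced. The categorical projection $\Pi_{\mathcal C}$ replaces a CDF by its average on each cell $[z_i,z_{i+1})$. The sampled Bellman operator $\mathcal T_\omega$ assigns to $s$ the image of $\eta^{s'_s}$ under $z\mapsto r_s+\gamma z$. Its expectation is $\mathcal T^\pi$. By [12], $\Pi_{\mathcal C}\mathcal T^\pi$ has a unique fixed point $\eta_{\mathcal C}$, and
$$\bar\ell_2(\eta_{\mathcal C},\eta_\pi)^2\le\beta\max_i(z_{i+1}-z_i).\tag{2.1}$$

A *table* is a real vector indexed by $\mathcal S\times\{1,\dots,N-1\}$. Products of tables, absolute values and inequalities are understood entrywise, and $\mathbf 1$ is the table of ones. We write
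$$\int_s f:=\sum_{i<N}(z_{i+1}-z_i)f(s,i),\qquad\langle f,g\rangle_s:=\int_s fg,\qquad\|f\|_s^2:=\int_s f^2 .$$
A categorical $\eta$ is identified with the table $F_\eta(s,i):=F_{\eta^s}(z_i)$, so that $\ell_2(\eta^s,\nu^s)=\|F_\eta-F_\nu\|_s$.

In these coordinates $\Pi_{\mathcal C}\mathcal T_\omega$ is the affine map $f\mapsto U_\omega f+c_\omega$. For $Z$ uniform on $[z_i,z_{i+1})$, its coefficients are
$$U_\omega\big((s,i),(s'_s,l)\big)=\mathbb P_Z\Big(\frac{Z-r_s}\gamma\in[z_l,z_{l+1})\Big),\qquad c_\omega(s,i)=\mathbb P_Z\Big(\frac{Z-r_s}\gamma\ge V\Big),\tag{2.2}$$
and the other entries of $U_\omega$ vanish. In particular, $U_\omega\mathbf 1+c_\omega\le\mathbf 1$. Define
$$F:=F_{\eta_{\mathcal C}},\qquad U:=\mathbb E U_\omega,\qquad G:=\sum_{l\ge0}U^l,\qquad\xi_\omega:=U_\omega F+c_\omega-F .$$
The series converges by Lemma 4.1 below. The noise satisfies $\mathbb E\xi_\omega=0$ and $|\xi_\omega|\le\mathbf 1$.

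### 2.3. SCPE and Sample Complexities.

Starting from $\eta_{-1}=\eta_0$, SCPE uses a new sweep $\omega_k$ to compute
$$\eta_{k+1}=\frac k{k+1}\eta_k+\frac1{k+1}\mathcal D_k,\qquad\mathcal D_k=k\,\Pi_{\mathcal C}\mathcal T_{\omega_k}\eta_k-(k-1)\,\Pi_{\mathcal C}\mathcal T_{\omega_k}\eta_{k-1}.\tag{2.3}$$
The main theorem of [3] states that, with probability at least $1-\delta$,
$$\bar\ell_2(\eta_{\mathcal C},\eta_T)\le\frac{\sqrt{2V}}{1-\sqrt\gamma}\left(\frac{\sqrt\gamma}T+\sqrt{\frac{2\log(2nN/\delta)}T}\right).\tag{2.4}$$
This gives accuracy $\epsilon$ after $O(R\beta^3\epsilon^{-2}\log(2nN/\delta))$ sweeps.

The closest later results concern rewards in $[0,1]$, accuracies $\epsilon<1$ and sufficiently fine grids. Rowland et al. [13] proved that $\tilde O(\beta^2/\epsilon^2)$ samples per state suffice for a model-based estimator. Peng et al. [9] obtained $\tilde O(\beta^{5/2}/\epsilon^2)$ for categorical TD learning, together with a nearly optimal Wasserstein bound. Kaya and Hashemi [7] improved the Cramér bound for that algorithm to $\tilde O(\beta^2/\epsilon^2)$, with hidden logarithms of $\beta$ and $1/\epsilon$, and gave lower bounds matching up to logarithms. They also cover asynchronous and Markovian data, which are not considered here. For expected-value reinforcement learning, Zurek and Chen [16] determined the minimax sample complexity up to absolute constants.

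Gaussian limits at a fixed model are known for the plug-in estimator [15] and for averaged distributional TD learning [8]. Instance-dependent results with linear features appear in [6]. A limit theorem at a fixed model does not give the minimax constant, which requires error terms that are uniform over all models, including those with $n$ much larger than $T$.

## 3. Batched Speedy Categorical Policy Evaluation.

Put $\mathcal D_{-1}:=\eta_0$. Since $k\eta_k-(k-1)\eta_{k-1}=\mathcal D_{k-1}$, linearity turns (2.3) into
$$\mathcal D_k=\Pi_{\mathcal C}\mathcal T_{\omega_k}\mathcal D_{k-1},\qquad\eta_K=\frac1K\sum_{k=0}^{K-1}\mathcal D_k .$$
The first identity was used in [3] to show that the iterates are probability measures. It also shows that SCPE is TD learning with step size one and Polyak–Ruppert averaging [11]. Algorithm 3.1 allows $b$ sweeps per iteration and is exactly SCPE when $b=1$. For every $b$ it uses $O(nN)$ memory and $O(nN)$ operations per sweep.

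> **Algorithm 3.1** Batched SCPE
>
> **Input:** batch size $b$, number of sweeps $T=bK$, initial guess $\eta_0$
> $\mathcal D_{-1}\leftarrow\eta_0$
> **for** $k=0,\dots,K-1$ **do**
> $\quad$ draw sweeps $\omega_{k,1},\dots,\omega_{k,b}$
> $\quad\mathcal D_k\leftarrow\frac1b\sum_{i=1}^b\Pi_{\mathcal C}\mathcal T_{\omega_{k,i}}\mathcal D_{k-1}$
> $\quad\eta_{k+1}\leftarrow\frac k{k+1}\eta_k+\frac1{k+1}\mathcal D_k$
> **end for**
> **Output:** $\eta_K$

**Assumption 1.** *The model and the grid are as in Section 2, and $\eta_0$ is any family of probability distributions on the grid. For $\delta\in(0,1)$ and $\epsilon>0$, we write $L:=\log(5n/\delta)$ and $\rho:=\epsilon/\sqrt V$.*

The first result replaces (2.4).

**Theorem 3.1.** *Under Assumption 1, for every $T\ge1$, SCPE satisfies*
$$\bar\ell_2(\eta_{\mathcal C},\eta_T)\le\beta\sqrt{\frac{(1+\gamma)RL}T}\left(1+5\sqrt{\frac{\beta L}T}\right)$$
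*with probability at least $1-\delta$.*

**Corollary 3.2.** *Under Assumption 1, SCPE has error at most $\epsilon$ with probability at least $1-\delta$ whenever*
$$T\ge(1+\gamma)(1+10\rho)\frac{R\beta^2L}{\epsilon^2}.$$

To describe the optimal constant, define
$$\lambda(P):=\max_s\max_{\|\phi\|_s=1}\mathbb E\langle\phi,G\xi_\omega\rangle_s^2,\qquad\kappa(P):=\frac{2\lambda(P)}{R\beta^2},\qquad\kappa_n:=\sup_P\kappa(P).$$
The supremum is over all models with $n$ pairs, for the given $\gamma$, $R$ and grid. Adding isolated absorbing states shows that $\kappa_n$ is nondecreasing in $n$.

**Theorem 3.3.** *Under Assumption 1, for all $b,K\ge1$ and $T=bK$, Algorithm 3.1 satisfies*
$$\bar\ell_2(\eta_{\mathcal C},\eta_K)\le\beta\sqrt{\frac{RL}T}\left(\min\Big\{1,\sqrt{\kappa(P)}+\sqrt{2/L}\Big\}+\sqrt{\frac2b}+14b\sqrt{\frac{\beta L}T}\right)$$
*with probability at least $1-\delta$.*

Let $T^*(n,\epsilon,\delta)$ be the least $T$ for which some estimator $\hat\eta$ based on $T$ sweeps satisfies $\mathbb P(\bar\ell_2(\eta_{\mathcal C},\hat\eta)\le\epsilon)\ge1-\delta$ for every model with $n$ pairs. The estimator may be randomised and may use unlimited computation. Our main result bounds $T^*$ from both sides.

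**Theorem 3.4.** *Let Assumption 1 hold with $n\ge2$, $\rho\le1$ and $\delta\le1/2$.*

*(a) The constant satisfies $\max\{27/64,(1-\gamma)^3\}\le\kappa_n\le1$.*

*(b) With $c_n:=\min\{1,\sqrt{\kappa_n}+\sqrt{2/L}\}$,*
$$T^*(n,\epsilon,\delta)\le\big(c_n+60\rho^{1/3}\big)^2\frac{R\beta^2L}{\epsilon^2}.$$
*This bound is achieved by Algorithm 3.1 with $b=\lceil\rho^{-2/3}\rceil$.*

*(c) For every $m\le n$ such that $M:=\lfloor n/m\rfloor\ge64\delta$,*
$$T^*(n,\epsilon,\delta)\ge(\kappa_m-152\rho)\frac{R\beta^2}{\epsilon^2}\left(\sqrt{\log\frac M{4\delta}}-\sqrt{\log2}\right)^2 .$$

The theorem has two corollaries.

**Corollary 3.5.** *Fix $\gamma$, $R$ and the grid. If $\epsilon\to0$ and $n/\delta\to\infty$ in any manner, with $n\ge2$ and $\delta\le1/2$, then*
$$T^*(n,\epsilon,\delta)=(\kappa_n+o(1))\frac{R\beta^2}{\epsilon^2}\log\frac n\delta ,$$
*and Algorithm 3.1 attains this sample complexity.*

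**Corollary 3.6.** *For $n\ge2$, the constant $\kappa_n$ converges to a limit $\kappa_n^\circ\in[16/27,1]$ as the mesh of the grid tends to zero. The bounds on $T^*$ in Theorem 3.4 and Corollary 3.5 hold for estimating the true return distributions $\eta_\pi$, with $\kappa^\circ$ in place of $\kappa$.*

The proofs are given in Sections 4 and 5.

These results lead to the following comparison of complexities. Corollary 3.2 improves the bound of [3] by a factor of order $\beta$ and does not involve $N$. Theorem 3.4(c) with $m=2$ shows that, for $\rho\le10^{-3}$ and $\delta\le1/64$,
$$T^*(n,\epsilon,\delta)=\Theta\big(R\beta^2\epsilon^{-2}\log(n/\delta)\big)$$
with absolute constants. SCPE attains this order with no parameter to tune. In the limit of Corollary 3.5, it needs fewer than five times as many sweeps as the best estimator, because $2\cdot64/27<5$. Batching closes the remaining gap.

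For the batched algorithm, $(1+o(1))R\beta^2L/\epsilon^2$ sweeps suffice, where the $o(1)$ depends only on the relative accuracy $\rho$. By Theorem 3.4(a) and Corollary 3.5, no smaller leading constant is valid for all $\gamma$.

## 4. Analysis.

The error is written as a martingale by reading the samples backwards. A reverse-time argument is also used for Markovian TD learning in [7], where it is credited to Peng. Lemma 4.2 is an entrywise form of the total-variance argument of Azar et al. [1], of which distributional versions appear in [7, 9, 13]. The additional ingredients are the potentials in Lemmas 4.4 and 4.5. They control the whole predictable variation at once, so no union bound over times or atoms is needed.

Throughout this section, fix $s\in\mathcal S$ and put
$$v:=\frac{(1+\gamma)\beta V}2\le\beta V,\qquad\tau:=\sqrt{\frac{\beta L}T}.$$
Note that $L>1$ and $\sqrt V\tau=\beta\sqrt{RL/T}$. For any matrix $A$ and table $f$, the Cauchy–Schwarz inequality gives
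$$(Af)^2\le(|A|\mathbf 1)\,(|A|f^2).\tag{4.1}$$

### 4.1. Step 1: Mass and Variance.

Call a matrix $A$ *admissible* if its entries are nonnegative, $A\mathbf 1\le\mathbf 1$, and $\max_y\int_yAf\le\gamma\max_y\int_yf$ for all tables $f\ge0$.

**Lemma 4.1.** *The matrices $U_\omega$, their averages and $U$ are admissible. Suppose that, for each $l\ge0$, $A_l$ is zero or a product of $l$ admissible matrices. Then*
$$\int_sA_l\mathbf 1\le2V\gamma^l,\qquad\Big\|\sum_lA_l\mathbf 1\Big\|_s\le2\sqrt{\beta v}\le2\beta\sqrt V .$$

*Proof.* Since $r_y+\gamma[-V,V]\subseteq[-V,V]$, a change of variables in (2.2) gives $\int_yU_\omega f=\gamma\int_{s'_y}f$. Hence $U_\omega$ is admissible, and averaging preserves admissibility. The first bound follows from $\int_y\mathbf 1=2V$. As $0\le A_l\mathbf 1\le\mathbf 1$, we also have
$$\sum_{k,l}\int_s(A_k\mathbf 1)(A_l\mathbf 1)\le2V\sum_{k,l}\gamma^{\max(k,l)}=2V(1+\gamma)\beta^2=4\beta v.\qquad∎$$

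**Lemma 4.2.** *Let $\sigma^2:=\mathbb E\xi_\omega^2$ and $\Gamma:=F(\mathbf 1-F)$. Then*
$$\sigma^2\le\Gamma-U\Gamma,\qquad G\sigma^2\le\Gamma\le\tfrac14\mathbf 1,\qquad\mathbb E\|G\xi_\omega\|_s^2\le\frac{\beta V}2 .$$
*In particular, $\kappa(P)\le1$.*

*Proof.* Each entry of $X:=U_\omega F+c_\omega$ is a convex combination of the numbers $0$ and $1$ and the entries of $F$. The weights of the latter form a row of $U_\omega$. The function $x(1-x)$ is concave and vanishes at $0$ and $1$, so $X(\mathbf 1-X)\ge U_\omega\Gamma$. Taking expectations gives $\Gamma-\sigma^2\ge U\Gamma$.

Applying the nonnegative matrix $G=(I-U)^{-1}$ gives the second claim. Finally, (4.1) and Lemma 4.1 yield
$$\mathbb E\|G\xi_\omega\|_s^2\le\int_s(G\mathbf 1)(G\sigma^2)\le\tfrac14\cdot2V\beta.\qquad∎$$

### 4.2. Step 2: Reversed Error Martingale.

For $j=1,\dots,K$, let $U_j$ and $\xi_j$ be the averages of $U_\omega$ and $\xi_\omega$ over the batch of iteration $K-j$. Let $\mathbb E_j$ denote conditional expectation given $(U_i,\xi_i)_{i\le j}$. Define
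$$Q_1:=I,\qquad Q_{j+1}:=I+Q_jU_j .$$
Then $Q_j=I+U_{j-1}+U_{j-2}U_{j-1}+\dots+U_1\cdots U_{j-1}$ is predictable and has the form considered in Lemma 4.1. In particular, $Q_j\xi_j$ is a martingale difference sequence.

**Lemma 4.3.** *There is a table $E$ with $\|E\|_s\le2\sqrt{\beta v}$ such that*
$$K(F_{\eta_K}-F)=\sum_{j=1}^KQ_j\xi_j+E .$$

*Proof.* Let $\Delta_j:=F_{\mathcal D_{K-j}}-F$ for $1\le j\le K+1$. The update gives $\Delta_j=U_j\Delta_{j+1}+\xi_j$, and therefore
$$Q_j\xi_j=Q_j\Delta_j-Q_{j+1}\Delta_{j+1}+\Delta_{j+1}.$$
Sum over $j$ and use $\sum_{j\le K}\Delta_j=K(F_{\eta_K}-F)$. This proves the identity with $E=(Q_{K+1}-I)\Delta_{K+1}$. The bound follows from $|E|\le Q_{K+1}\mathbf 1$. ∎

### 4.3. Step 3: Potentials for the Predictable Variation.

**Lemma 4.4.** *For a deterministic table $0\le g\le\frac14\mathbf 1$, put $H_j^g:=\int_s(Q_j\mathbf 1)(Q_jg)$. Then $0\le H_j^g\le\beta v$ and*
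$$\int_s(Q_j\mathbf 1)\big(Q_j(g-Ug)\big)\le v+H_j^g-\mathbb E_{j-1}H_{j+1}^g .$$

*Proof.* Lemma 4.1 gives $H_j^g\le\frac14\|Q_j\mathbf 1\|_s^2\le\beta v$.

Put $a:=Q_jU_j\mathbf 1$ and $g':=Q_jU_jg$. Then $0\le a\le Q_j\mathbf 1$ and $0\le g'\le a/4$. Consequently,
$$(Q_{j+1}\mathbf 1)(Q_{j+1}g)=(\mathbf 1+a)(g+g')\le(Q_j\mathbf 1)g'+\tfrac14(\mathbf 1+2a).$$
The matrix $Q_jU_j$ is a sum of products of lengths $1,\dots,j$, so $\int_sa\le2V\gamma\beta$. Thus the last term has integral at most $\frac V2(1+2\gamma\beta)=v$. Since $\mathbb E_{j-1}g'=Q_jUg$, we obtain
$$\mathbb E_{j-1}H_{j+1}^g\le\int_s(Q_j\mathbf 1)(Q_jUg)+v,$$
which is the claim. ∎

The next lemma quantifies how batching brings the random weights $Q_j$ close to $G$.

**Lemma 4.5.** *There is a predictable sequence $H_j\in[0,5\beta v]$ such that*
$$\mathbb E_{j-1}\|(Q_j-G)\xi_j\|_s^2\le\frac v{b^2}+H_j-\mathbb E_{j-1}H_{j+1}.$$

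*Proof.* Let $\omega$ be an additional independent sweep, and put $f_l:=U^l\xi_\omega$ and $h:=\sum_{l\ge0}\mathbb Ef_l^2$. By (4.1) and Lemma 4.2, $0\le h\le G\sigma^2\le\Gamma$. Hence $g:=\Gamma-h$ satisfies the hypothesis of Lemma 4.4.

Define a quadratic form on matrices by
$$\Phi(A):=\sum_{l\ge0}\mathbb E_\omega\|Af_l\|_s^2 .$$
By (4.1), $\Phi(A)\le\int_s(|A|\mathbf 1)(|A|h)\le\frac14\||A|\mathbf 1\|_s^2$. For $d_j:=Q_j-G$ we have $|d_j|\le Q_j+G$, so $\Phi(d_j)\le4\beta v$.

Since $G=I+GU$, we have $d_{j+1}=d_jU+Q_j(U_j-U)$. The second summand has conditional mean zero, whence
$$\mathbb E_{j-1}\Phi(d_{j+1})=\Phi(d_jU)+\mathbb E_{j-1}\Phi\big(Q_j(U_j-U)\big).\tag{4.2}$$
Shifting the index in the definition of $\Phi$ gives
$$\Phi(d_jU)=\Phi(d_j)-\mathbb E_\omega\|d_j\xi_\omega\|_s^2=\Phi(d_j)-b\,\mathbb E_{j-1}\|d_j\xi_j\|_s^2.\tag{4.3}$$

For a fixed table $f$, independence within the batch and (4.1) imply
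$$\mathbb E\big((U_j-U)f\big)^2\le\frac1b\big(Uf^2-(Uf)^2\big).$$
Moreover, since $Uf_l=f_{l+1}$, Lemma 4.2 gives
$$\sum_l\mathbb E\big[Uf_l^2-(Uf_l)^2\big]=Uh-h+\sigma^2\le g-Ug .$$
Applying (4.1) to $Q_j$, and then Lemma 4.4, we find
$$\mathbb E_{j-1}\Phi\big(Q_j(U_j-U)\big)\le\frac1b\int_s(Q_j\mathbf 1)\big(Q_j(g-Ug)\big)\le\frac1b\big(v+H_j^g-\mathbb E_{j-1}H_{j+1}^g\big).$$
Together with (4.2) and (4.3), this proves the claim for $H_j:=\Phi(d_j)/b+H_j^g/b^2$. ∎

### 4.4. Step 4: Concentration.

We use two published inequalities. The first is the Bernstein form of [10, Theorem 3.4]. The second is the inequality of [4], applied to the linear functionals of norm at most one.

**Lemma 4.6** (Pinelis; Bousquet). *Let $Y_1,\dots,Y_K$ be martingale differences in a Euclidean space with $\|Y_j\|\le B$, and let $Z:=\|\sum_jY_j\|$.*

*(a) If $\sum_j\mathbb E_{j-1}\|Y_j\|^2\le w$ almost surely, then $Z\le\sqrt{2wL}+\frac23BL$ with probability at least $1-2e^{-L}$.*

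*(b) If the $Y_j$ are i.i.d. and $\mathbb E\langle\phi,Y_1\rangle^2\le\lambda$ for all unit vectors $\phi$, then, with probability at least $1-e^{-L}$,*
$$Z\le\mathbb EZ+\sqrt{2(K\lambda+2B\,\mathbb EZ)L}+\tfrac13BL\le2\,\mathbb EZ+\sqrt{2K\lambda L}+\tfrac43BL .$$

**Lemma 4.7.** *Let $Y_1,\dots,Y_K$ be martingale differences in a Euclidean space with $\|Y_j\|\le B$. Suppose that*
$$w_j:=\mathbb E_{j-1}\|Y_j\|^2\le u+H_j-\mathbb E_{j-1}H_{j+1}$$
*for constants $u,\bar H>0$ and a predictable sequence $H_j\in[0,\bar H]$. Then, with probability at least $1-3e^{-L}$,*
$$\Big\|\sum_jY_j\Big\|\le\sqrt{2uKL}+\Big(2\sqrt{2\bar H}+\tfrac23B\Big)L .$$

*Proof.* Put $W_j:=w_1+\dots+w_j$. For $\alpha>0$, the inequality $1+x\le e^x$ gives
$$\mathbb E_{j-1}[1+\alpha H_{j+1}]\le1+\alpha H_j+\alpha(u-w_j)\le(1+\alpha H_j)\exp\Big(\alpha u-\frac{\alpha w_j}{1+\alpha\bar H}\Big).$$
Therefore
$$(1+\alpha H_{j+1})\exp\Big(\frac{\alpha W_j}{1+\alpha\bar H}-\alpha uj\Big)$$
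is a supermartingale with initial value at most $e^{\alpha\bar H}$. By Markov's inequality,
$$W_K\le(1+\alpha\bar H)(uK+\bar H+L/\alpha)$$
outside an event of probability at most $e^{-L}$. For $\alpha^2=L/(\bar H(uK+\bar H))$, the right side equals
$$w:=\Big(\sqrt{uK+\bar H}+\sqrt{\bar HL}\Big)^2\le\Big(\sqrt{uK}+2\sqrt{\bar HL}\Big)^2 .$$
Since $W_j$ is predictable, Lemma 4.6(a) applies to the differences $Y_j1_{\{W_j\le w\}}$. They coincide with the $Y_j$ on the event $\{W_K\le w\}$. ∎

### 4.5. Step 5: Concluding the Proofs of the Upper Bounds.

The concentration lemmas are applied to the entries $(s,\cdot)$ of a table, with the Euclidean norm $\|\cdot\|_s$.

*Proof of Theorem 3.1.* Here $b=1$ and $K=T$. For $Y_j:=Q_j\xi_j$ we have $\|Y_j\|_s\le2\sqrt{\beta v}$. By (4.1) and Lemma 4.2,
$$\mathbb E_{j-1}\|Y_j\|_s^2\le\int_s(Q_j\mathbf 1)(Q_j\sigma^2)\le\int_s(Q_j\mathbf 1)\big(Q_j(\Gamma-U\Gamma)\big).$$
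Lemma 4.4 with $g=\Gamma$ allows us to apply Lemma 4.7 with $u=v$ and $\bar H=\beta v$. With Lemma 4.3, we obtain
$$T\|F_{\eta_T}-F\|_s\le\sqrt{2vTL}+\big(2\sqrt2+\tfrac43+2\big)\sqrt{\beta v}\,L\le\sqrt{2vTL}\,(1+5\tau)$$
with probability at least $1-3e^{-L}$. Use $2v=(1+\gamma)R\beta^2$ and take a union bound over $s$. ∎

*Proof of Corollary 3.2.* Put $x:=\rho/\sqrt{1+\gamma}$ and $q:=\sqrt{1+10x}$. The condition on $T$ implies $\tau\le x/q$. Hence
$$\tau(1+5\tau)\le x\,\frac{2q+q^2-1}{2q^2}\le x .$$
The bound of Theorem 3.1 equals $\sqrt{(1+\gamma)V}\,\tau(1+5\tau)$ and is thus at most $\epsilon$. ∎

*Proof of Theorem 3.3.* Let $\bar\Psi:=\frac1K\sum_jG\xi_j$. This is the average of $T$ independent copies of $G\xi_\omega$.

By Lemma 4.5, Lemma 4.7 applies to $Y_j=(Q_j-G)\xi_j$ with $u=v/b^2$, $\bar H=5\beta v$ and $B=4\sqrt{\beta v}$. Since $2\sqrt{10}+\frac83+2<11$, Lemma 4.3 gives
$$\|F_{\eta_K}-F-\bar\Psi\|_s\le\frac1K\Big(\frac{\sqrt{2vKL}}b+11\sqrt{\beta v}\,L\Big)\le\sqrt V\tau\Big(\sqrt{\frac2b}+11b\tau\Big)\tag{4.4}$$
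with probability at least $1-3e^{-L}$.

Next, $\|G\xi_\omega\|_s\le2\beta\sqrt V$ and $\mathbb E\|G\xi_\omega\|_s^2\le\beta V/2$. The two parts of Lemma 4.6 give, respectively,
$$\|\bar\Psi\|_s\le\sqrt V\tau\big(1+\tfrac43\tau\big),\qquad\|\bar\Psi\|_s\le\sqrt V\tau\Big(\sqrt{\kappa(P)}+\sqrt{2/L}+\tfrac83\tau\Big),$$
each with probability at least $1-2e^{-L}$. Add the smaller of these two deterministic bounds to (4.4). The total failure probability over all $s$ is at most $5ne^{-L}=\delta$. ∎

## 5. Optimality.

The lower bound tilts a model in its least favourable direction, as in classical efficiency theory [14]. It then uses many disjoint copies of the tilted model, as Azar et al. [1] do for expected returns. To retain the leading constant, the effect of the tilt has to be controlled uniformly over models.

### 5.1. A Least Favourable Perturbation.

Let $P$ be a model with $\lambda:=\lambda(P)>0$, and let $s$ and $\phi$ attain the maximum that defines $\lambda$. For $y\in\mathcal S$, let $\xi^y_\omega$ agree with $\xi_\omega$ on the entries $(y,\cdot)$ and vanish elsewhere. Then
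$$\psi_y:=\langle\phi,G\xi_\omega^y\rangle_s$$
is a function of $(r_y,s'_y)$ alone. These variables are independent and centred, and they satisfy
$$|\psi_y|\le2\beta\sqrt V,\qquad\sum_y\mathbb E\psi_y^2=\lambda .$$
Whenever $w:=2\beta\sqrt V|\theta|<1$, the formula $dP_y^\theta:=(1+\theta\psi_y)\,dP_y$ defines a model. Its quantities carry the superscript $\theta$.

**Lemma 5.1.** *If $w<1$, then $|\langle\phi,F^\theta-F\rangle_s-\theta\lambda|\le4w|\theta|\lambda$.*

*Proof.* The fixed-point equation for $F^\theta$ gives
$$F^\theta-F=G^\theta\,\mathbb E^\theta\xi_\omega,\tag{5.1}$$
where $\xi_\omega$ is still defined using $F$. We have $\mathbb E^\theta\xi_\omega=\theta\zeta$ with $\zeta:=\sum_y\mathbb E[\psi_y\xi_\omega^y]$. Moreover, $\langle\phi,G\zeta\rangle_s=\lambda$, and $\zeta^2\le\lambda\sigma^2$ by Cauchy–Schwarz. It remains to show that $\|(G^\theta-G)\zeta\|_s\le4w\lambda$.

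Put $J:=\theta^2\lambda$. Lemma 4.2 gives $J\le w^2/(8\beta)$, so $4\beta J\le1$.

Take independent sweeps $\omega_1,\dots,\omega_l$. The variable $X:=(U_{\omega_1}\cdots U_{\omega_l}\zeta)(s,i)$ depends only on the trajectory that starts at $s$ and reads its $k$th transition from $\omega_k$. The likelihood ratio $\Lambda$ of this trajectory under $P^\theta$ relative to $P$ is a product of $l$ factors of the form $1+\theta\psi_y$. Successive conditioning gives $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2\le(1+J)^l$. By convexity of the exponential,
$$\mathbb E(\Lambda-1)^2\le e^{Jl}-1\le4\beta J\,e^{l/(4\beta)} .$$

The $(s,i)$ entry of $((U^\theta)^l-U^l)\zeta$ equals $\mathbb E[(\Lambda-1)X]$. By (4.1), $\mathbb EX^2\le\lambda(U^l\sigma^2)(s,i)$. Writing $m_l:=\int_sU^l\sigma^2$, we conclude that
$$\big\|\big((U^\theta)^l-U^l\big)\zeta\big\|_s\le2\sqrt{\beta J\lambda}\;e^{l/(8\beta)}\sqrt{m_l}.$$

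Lemmas 4.1 and 4.2 and the inequality $\gamma^\beta\le e^{-1}$ imply, for integers $k\ge0$,
$$\sum_{l\ge k\beta}m_l\le\int_sU^{\lceil k\beta\rceil}\Gamma\le\frac V2e^{-k}.$$
The block $k\beta\le l<(k+1)\beta$ contains at most $2\beta$ integers. By Cauchy–Schwarz, the sum of $\sqrt{m_l}$ over this block is at most $\sqrt{\beta V}e^{-k/2}$. Summing over the blocks gives
$$\|(G^\theta-G)\zeta\|_s\le\frac{2e^{1/8}}{1-e^{-3/8}}\,\beta\sqrt{VJ\lambda}\le8\beta\sqrt V|\theta|\lambda=4w\lambda.\qquad∎$$

### 5.2. Testing Many Copies.

**Lemma 5.2.** *Suppose that $P$ has $m\le n$ pairs, $w<1$ and $\|F^\theta-F^{-\theta}\|_s>2\epsilon$. If $\delta\le1/2$ and $M:=\lfloor n/m\rfloor\ge64\delta$, then*
$$T^*(n,\epsilon,\delta)\ge\frac{2(1-w)^3}{\theta^2\lambda}\left(\sqrt{\log\frac M{4\delta}}-\sqrt{\log2}\right)^2 .$$

*Proof.* Form a model from $M$ disjoint blocks, each independently equal to $P^\theta$ or $P^{-\theta}$ with probability $1/2$. Add absorbing states to reach $n$ pairs. An estimate with error at most $\epsilon$ determines all $M$ signs.

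Let $T=T^*(n,\epsilon,\delta)$, and let $q$ be the Bayes error for the sign of one block after $T$ sweeps. The blocks are independent, so the greatest probability of recovering all signs is $(1-q)^M$. Hence $1-\delta\le e^{-Mq}$, which gives $q\le2\delta/M$.

We now bound $q$ from below. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of $T$ sweeps under $P$ and $P^{\pm\theta}$, and let $\Lambda_\pm:=d\mathbb P_\pm/d\mathbb P_0$. For $0<t\le1$ and $|x|\le w$, Taylor's theorem gives
$$(1+x)^{-t}\le1-tx+\frac{t(1+t)x^2}{2(1-w)^3}.$$
By independence,
$$\mathbb E_0\Lambda_\pm^{-t}\le e^{t(1+t)D},\qquad D:=\frac{T\theta^2\lambda}{2(1-w)^3}.$$
For any event $A$, Hölder's inequality gives $\mathbb P_0(A)^{1+t}\le\mathbb P_\pm(A)^t\,\mathbb E_0\Lambda_\pm^{-t}$. One of the two decisions of the Bayes test has $\mathbb P_0$-probability at least $1/2$. Applying the inequality to that decision and the opposite sign yields
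$$q\ge\tfrac12\,2^{-(1+t)/t}e^{-(1+t)D}.$$

With $a:=\log(M/(4\delta))\ge4\log2$, the two bounds on $q$ imply
$$D\ge\frac a{1+t}-\frac{\log2}t .$$
For $t=\sqrt{\log2}/(\sqrt a-\sqrt{\log2})\le1$, the right side equals $(\sqrt a-\sqrt{\log2})^2$. ∎

### 5.3. A Two-State Model.

Consider two states $s$ and $o$. The state $o$ is absorbing with reward $-R$. From $s$, the process stays and receives $R$ with probability $p\in(0,1)$. Otherwise it moves to $o$ and receives $-R$. Let $F^p$ be the table of the categorical fixed point.

In this model $\xi_\omega=(1_{\{\text{stay}\}}-p)\zeta$ for a deterministic table $\zeta$. As in (5.1), $F^{p'}-F^p=(p'-p)G^{p'}\zeta$. Hence $F^p$ is continuously differentiable with $\partial_pF^p=G^p\zeta$, and
$$\kappa_2\ge\frac{2p(1-p)}{R\beta^2}\,\|\partial_pF^p\|_s^2 .\tag{5.2}$$

### 5.4. Concluding the Proofs.

*Proof of Theorem 3.4.* (a) The upper bound is part of Lemma 4.2.

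For the lower bound, note that $\Pi_{\mathcal C}$ preserves the mean of a distribution on $[-V,V]$. The means of $\eta_{\mathcal C}$ therefore solve the ordinary Bellman equation. In the two-state model this gives
$$V-\int_sF^p=-V+\frac{2Rp}{1-\gamma p}.$$
Differentiating and applying Cauchy–Schwarz yields $\sqrt{2V}\,\|\partial_pF^p\|_s\ge2R/(1-\gamma p)^2$. By (5.2),
$$\kappa_n\ge\kappa_2\ge\frac{4p(1-p)(1-\gamma)^3}{(1-\gamma p)^4}.$$
At $p=3/(4-\gamma)$, the right side equals $3(4-\gamma)^2/64\ge27/64$. At $p=1/2$, it is at least $(1-\gamma)^3$.

(b) By (a), $c_n\ge1/2$. Also $b\le2\rho^{-2/3}$ and $R\beta^2/\epsilon^2=\beta/\rho^2$. Let $T$ be the least multiple of $b$ with
$$T\ge(c_n+58\rho^{1/3})^2\,\beta L/\rho^2 .$$
Then $\tau\le\rho/(c_n+58\rho^{1/3})\le2\rho$. The bound of Theorem 3.3 is at most
$$\sqrt V\tau\big(c_n+\sqrt2\rho^{1/3}+56\rho^{1/3}\big)\le\epsilon .$$
Replacing $58$ by $60$ increases the threshold for $T$ by at least $2\rho^{-5/3}\ge b$, which covers the rounding.

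(c) Let $P$ have $m$ pairs, and put $\kappa:=\kappa(P)$. It suffices to prove the bound with $\kappa$ in place of $\kappa_m$. We may assume $\kappa>152\rho$, so that $x:=\rho/\kappa<1/64$.

Choose $\theta:=(1+64x)\epsilon/\lambda$. Since $\lambda=\kappa\beta V/2$, we have $w=4x(1+64x)<8x$. Lemma 5.1, applied to $\theta$ and $-\theta$, gives
$$\|F^\theta-F^{-\theta}\|_s\ge2\theta\lambda(1-4w)\ge2\epsilon(1+64x)(1-32x)>2\epsilon .$$
Lemma 5.2 now applies, and its prefactor satisfies
$$\frac{2(1-w)^3}{\theta^2\lambda}\ge\frac{\kappa R\beta^2}{\epsilon^2}(1-8x)^3(1-64x)^2\ge(\kappa-152\rho)\frac{R\beta^2}{\epsilon^2}.\qquad∎$$

*Proof of Corollary 3.5.* The upper bound follows from Theorem 3.4(b), since $\rho\to0$ and $L\sim\log(n/\delta)\to\infty$.

For the lower bound, pass to a subsequence along which $n$ is constant or tends to infinity. In the first case $\delta\to0$, and we use Theorem 3.4(c) with $m=n$. In the second case, $\log(M/(4\delta))\sim\log(n/\delta)$ for each fixed $m$, so
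$$\liminf\frac{T^*\epsilon^2}{R\beta^2\log(n/\delta)}\ge\kappa_m .$$
Let $m\to\infty$ and use that $(\kappa_m)$ is nondecreasing and bounded. ∎

*Proof of Corollary 3.6.* Let $T^\circ$ be the minimax sample complexity for the target $\eta_\pi$, and let $\epsilon_0:=(\beta\max_i(z_{i+1}-z_i))^{1/2}$. For $\epsilon_0<\epsilon$, inequality (2.1) gives
$$T^*(n,\epsilon+\epsilon_0,\delta)\le T^\circ(n,\epsilon,\delta)\le T^*(n,\epsilon-\epsilon_0,\delta).$$
Let the mesh tend to zero. Then $T^\circ$ satisfies Theorem 3.4(b) with $\liminf\kappa_n$ and Theorem 3.4(c) with $\limsup\kappa_m$. Taking $m=n$ and $\epsilon,\delta\to0$ shows that these two limits agree. Thus $\kappa_n^\circ$ exists and both bounds hold. The proof of Corollary 3.5 then applies unchanged.

It remains to show that $\kappa_2^\circ\ge16/27$. For $p<p'$, integrating (5.2) gives
$$\|F^{p'}-F^p\|_s\le\sqrt{\frac{\kappa_2R\beta^2}2}\int_p^{p'}\frac{du}{\sqrt{u(1-u)}} .$$
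In the two-state model, the process stays at least $k$ times with probability $p^k$, and the $k$th stay raises the return by $2R\gamma^{k-1}$. By (2.1), as the mesh tends to zero, the square of the left side converges to
$$2R\sum_{k\ge1}\gamma^{k-1}(p'^k-p^k)^2 .$$
Now let $p'\downarrow p$ and use $\sum_{k\ge1}k^2x^{k-1}=(1+x)/(1-x)^3$. This gives
$$\kappa_2^\circ\ge\frac{4(1-\gamma)^2p(1-p)(1+\gamma p^2)}{(1-\gamma p^2)^3}.$$
For $p^2=2/(3-\gamma)$, the right side equals $\frac4{27}\cdot\frac{9-\gamma^2}{1+1/p}$. The arithmetic–geometric mean inequality gives $1/p\le(5-\gamma)/4$. Hence $4(1+1/p)\le9-\gamma\le9-\gamma^2$, and the claim follows. ∎

## 6. Conclusions.

SCPE was shown to be minimax optimal in the Cramér distance up to an absolute constant, for every grid and with no superfluous logarithm. With mini-batches, it attains the minimax sample complexity including the leading constant, at the same order of memory and work per sweep.

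The constant has been characterised by a variational formula and bounded explicitly, but a closed form for fixed $\gamma$ has not been obtained. In particular, it is open whether $\kappa_n^\circ\to16/27$ as $\gamma\to1$. The results concern synchronous evaluation of a fixed policy. Asynchronous sampling and control are not covered.
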